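# Fair and Diverse Partitions of Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair max-min diversification selects one set of far-apart points that meets a quota for every group. We study how to divide *all* the points into $g$ such sets.

We show that every finite metric space, with any number of disjoint groups, has a partition into $g$ classes with two properties. Every class receives its proportional share of every group, rounded up or down. The smallest distance within a class is at least an absolute constant times the best value over all partitions into $g$ classes, fair or not. At the cost of a further factor $\epsilon$ in diversity, the largest covering radius of a class is also within $3+\epsilon$ of optimal. A randomized algorithm finds the partition in expected polynomial time.

The proof extends König's edge-coloring theorem: for an absolute constant $R$, if in each of two graphs every ball of radius $R$ has at most $g$ vertices, then their union is $g$-colorable. A constant-factor approximation for selecting a single set follows as well. The constant $R$ is enormous, so the results are theoretical.

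## 1 Introduction

Diversity maximization looks for items that are far from each other, for use as a data summary, a set of facilities or a committee. In a metric space $(V,d)$, the *max-min* objective scores a set $S$ by
$$\mathit{div}(S)=\min\{d(u,v): u,v\in S,\ u\ne v\}.$$
In *fair max-min diversification* (FMMD) [19, 24], the $n$ points belong to disjoint groups $V_1,\dots,V_m$. The task is to maximize $\mathit{div}(S)$ subject to $|S|=k$ and $\ell_i\le |S\cap V_i|\le u_i$ for all $i$.

Adriaens and Tatti [2] study FMMD with few representatives per group. One of their examples is a committee with one member from each department and no two members in conflict.

**Every point as a representative.** Often nobody may be left out. A whole faculty is divided into committees, a cohort into teams, or a dataset into stratified batches. Each part should then be fair and diverse.

**Problem 1 (Fair Max-Min Partition, FMMP).** *Given an instance of FMMD with $n=gk$ and $k\ge2$, partition $V$ into $g$ feasible sets $S_1,\dots,S_g$, called classes, while maximizing $\min_j \mathit{div}(S_j)$.*

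An algorithm for FMMD does not solve this problem, since it promises nothing about the points it leaves behind. It is not even clear that a good partition exists. With one representative per group, the quotas have no slack.

**Results.** We show that fairness costs only a constant factor, in every metric and for any number of groups.

Let $r_j(v)$ be the distance from $v$ to its $j$th nearest point, counting $v$ itself. A family of sets is *laminar* if any two members are nested or disjoint, as in $\{V_1,\dots,V_m,V\}$. Below, $R$ is an absolute constant, fixed in Section 3.

**Theorem 1.** *Let $(V,d)$ be a metric space with $n$ points, $\mathcal L$ a laminar family on $V$, $1\le g<n$ and $0<\epsilon\le1$. Put $\delta=\epsilon/(100R)$. In expected polynomial time we can partition $V$ into $g$ classes so that every class $S$ satisfies:*

- *(a) $\lfloor |A|/g\rfloor\le|S\cap A|\le\lceil |A|/g\rceil$ for all $A\in\mathcal L$;*
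- *(b) $d(u,v)\ge\delta\, r_{g+1}(v)$ for all distinct $u,v\in S$;*
- *(c) $d(v,S)\le(3+\epsilon)\,r_g(v)$ for all $v\in V$.*

*In place of (a), we may require (b) and (c) for a second metric on $V$.*

These radii are the right benchmarks, even without groups. In any partition into $g$ classes, two of the $g+1$ points nearest to $v$ share a class, and they are at most $2r_{g+1}(v)$ apart. Likewise, some class has no point closer to $v$ than $r_g(v)$. An instance of FMMP is feasible exactly when $g\ell_i\le|V_i|\le gu_i$ for all $i$, and then (a) implies the quotas. This proves the following.

**Corollary 1.** *FMMP can be approximated within a factor of $\epsilon/(200R)$ in expected polynomial time. The same partition approximates the covering radius $\max_{j,v}d(v,S_j)$ within $3+\epsilon$. Both ratios hold against all partitions into $g$ classes, including unfair ones.*

The underlying combinatorial statement is short.

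**Theorem 2.** *Let $G_1$ and $G_2$ be graphs on the same finite vertex set. If, in each of them, every ball of radius $R$ has at most $g$ vertices, then $G_1\cup G_2$ is $g$-colorable.*

When both graphs are disjoint unions of cliques, this is König's theorem that a bipartite multigraph of maximum degree $g$ has a proper edge coloring with $g$ colors [14]. Theorem 2 allows arbitrarily large components and uses no extra color.

Our proof permits repeated points, so it also applies to the selection problem.

**Corollary 2.** *For all $k$ and $m$, FMMD can be approximated within a factor of $1/(200R)$ in expected polynomial time.*

Table 1 lists earlier guarantees. Our ratios are independent of $n$, $m$, $k$ and $g$, but they are far too small to be of practical use.

*Table 1: Approximation ratios in general metrics with no violation of the quotas. Several earlier results are stated for $\ell_i=u_i$.*

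| Paper | Problem | Ratio | Running time |
|---|---|---|---|
| [19] | FMMD | $1/(3m-1)$ | polynomial |
| [1] | FMMD | $1/((m+1)(1+\epsilon))$ | polynomial |
| [2] | FMMD, $k\le m$ | $\sqrt{\log m}/(3m)$ | polynomial |
| [17] | FMMD | $1/4$ | $2^{O(k)}\,\mathrm{poly}(n)$ |
| [16] | FMMD | $1/6$ | $2^{O(m2^m)}\,\mathrm{poly}(n)$ |
| **ours** | FMMP and FMMD | $\Omega(1)$ | expected polynomial |

**Techniques.** The algorithms in [1, 2, 19] form well-separated clusters and then use a flow to pick at most one point per cluster. In [2] the separation comes from deleting the boundary points of a random decomposition. A partition cannot delete anything.

We instead surround each dense region with a boundary that is two layers thick and has few points. We then split the data repeatedly until every part holds at most one point of this boundary. *In every part, one of the two layers is now empty.* Each part therefore sees the region as an isolated cluster, although no point has been discarded.

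Outside the dense regions, conflicts are sparse. We remove them as in Alon's work on the strong chromatic number [4]: random halving lowers the degrees, and the remaining edges are eliminated one matching at a time. The exact constraints tie the random choices together along long paths. Sparse points occur only at the ends of these paths, so the local lemma still applies.

## 2 Related Work

**Fair MMD.** Without quotas, the greedy algorithm has ratio $1/2$, and doing better is NP-hard [21]. Moumoulidou et al. [19] introduced exact quotas, and Wang et al. [24] introduced lower and upper quotas. Addanki et al. [1] proposed the linear program that we use for Corollary 2.

Three recent papers obtain constant ratios. Mestre et al. [17] show that this program has integrality gap exactly 4, and round it in time exponential in $k$. Mahabadi et al. [16] use local search, in time doubly exponential in $m$. Ansari et al. [5] obtain ratio $1/4$ for a constant number of groups. All three select a single set.

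**Diverse partitions.** Maximizing the smallest distance within the classes is known as the maximum dispersion problem [9], and it is one form of anticlustering [20]. If only equal class sizes are required, the algorithmic Hajnal–Szemerédi theorem [12] gives ratio $1/2$. We know of no earlier constant ratio with exact quotas for arbitrarily many groups.

**Independent transversals and strong coloring.** A *strong coloring* [4, 8] divides a graph with groups of size $g$ into $g$ independent transversals. For maximum degree $\Delta$, Alon [4] showed that $g\ge c\Delta$ suffices for a constant $c$, and Haxell [11] showed that $g\ge3\Delta-1$ suffices. Aharoni et al. [3] proved a fractional version for $g\ge2\Delta$. No condition on the degree alone can go below $2\Delta$ [23].

These results do not approximate FMMP. A tight clump of $g$ points keeps degree $g-1$ when the distance threshold shrinks by any fixed factor. Theorem 2 assumes a bound on larger balls, and in return allows $g=\Delta+1$.

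**Tools.** Besides Alon's scheme, we use Euler partitions [10], rounding one bit at a time [15], ball growing [6], and greedy selection of centers by neighborhood radius [7, 13].

## 3 Algorithm

The algorithm has three phases:

1. We find the dense regions and give them thin boundaries.
2. We split the points until every part falls into small, mutually separated pieces.
3. We assign the points of each part to classes by maximum flow.

**Weights.** We are given $g$ and weights $w_0:V\to\{1,\dots,g\}$. Point $v$ must appear in exactly $w_0(v)$ classes, so a partition is the case $w_0\equiv1$. For a vector $f$, write $f(A)=\sum_{v\in A}f(v)$. Let $x=w_0/g$, and call $x(A)$ the *mass* of $A$.

A *batch* $(w,h)$ is a vector $w\in\mathbb Z_{\ge0}^V$ that is to be divided into $h$ classes. We call $h$ its *share*, $w(A)$ the *weight* of $A$, and $w(A)/h$ the *density* of $A$. A point is *present* if it has positive weight. The first batch is $(w_0,g)$.

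**Constants.** We fix, without any attempt to optimize,
$$s_0=10^{32},\quad \mu=s_0^{-1/4}=10^{-8},\quad K=5^{5s_0},\quad D=11K^3,\quad R=100K^4 .$$

**Requirements.** Until Section 3.5, distances are shortest-path distances in a graph $G$ on $V$. They are always measured in the whole graph. Let $B(A,t)$ be the set of points within distance $t$ of $A$. *Layer $t$* around $A$ consists of the points at distance exactly $t$. We consider two kinds of requirement.

- A *quota requirement* is a laminar family $\mathcal L$. A set $S$ meets it if $\lfloor x(A)\rfloor\le|S\cap A|\le\lceil x(A)\rceil$ for all $A\in\mathcal L$.
- A *graph requirement* is a graph $G$ together with a family of sets $W\subseteq V$, called *targets*. We assume that $x(B(v,R))\le1$ for every point $v$, that $x(W)\ge1$ for every target, and that the sets $B(W,R)$ are pairwise disjoint. A set meets the requirement if it is independent in $G$ and intersects every $B(W,R)$.

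All our results follow from one statement.

**Proposition 1.** *Given any two requirements, there are $g$ sets that each meet both requirements and together contain every point $v$ exactly $w_0(v)$ times. One of them can be computed in expected time $\mathrm{poly}(n,\log g)$, and all of them in $g$ times that bound.*

In Sections 3.1–3.3 we assume $g\ge K$.

### 3.1 Preprocessing by finding thin boundaries

Fix a graph requirement. Call a point $v$ *heavy* if $x(B(v,20))>1/K$. We first enclose the heavy points.

**Lemma 1.** *We can find sets $Q=B(I,2)$, called clusters, such that every heavy point lies in the interior $I$ of some cluster. Distinct clusters are at distance at least 3. Each has diameter at most $D$ and satisfies*
$$1/K<x(I)\le x(Q)\le1,\qquad x(Q\setminus I)\le K^{-2}.$$

*Proof.* Link two heavy points if their distance is at most $5K^2$. Let $H$ be a connected component of the links.

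Suppose that $u\in H$ is at distance at least $10K^3$ from another point of $H$. Then for each $j=0,\dots,K-1$, some point of $H$ has its distance from $u$ in $[10K^2j,\,10K^2j+5K^2)$. The balls of radius 20 around these $K$ points are disjoint and lie in $B(u,R)$. Their total mass exceeds 1, a contradiction.

Hence $B(H,2K^2+20)$ has diameter at most $D$, and so has mass at most 1. Layers $21,\dots,2K^2+20$ around $H$ form $K^2$ consecutive pairs. Choose a pair $t+1,t+2$ of mass at most $K^{-2}$, and put $I=B(H,t)$. Since $t\ge20$, we have $x(I)>1/K$. Distinct clusters are more than $5K^2-2(2K^2+20)\ge3$ apart. ∎

Next we give every target $W$ a *core* $C$, a nearby set whose density we will keep at least 1. Call $W$ and its core *loose* if $x(B(W,R/2))>1+\mu$, and *tight* otherwise.

**Loose cores.** The set $B(W,R/2)$ is covered by the clusters that intersect it and by single points outside all clusters. Add these to $C$ one at a time until the mass exceeds $1+\mu$. Then
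$$1+\mu<x(C)\le2+\mu,\qquad C\subseteq B(W,R/2+D).$$

**Tight cores.** Divide the first $3DK\le R/2$ layers around $W$ into $K$ blocks of $3D$ layers. Some block has mass at most $1/K$. Choose $t$ so that this block contains layers $t-D,\dots,t+D+6$.

A cluster with a point outside $B(W,t)$ and a point in $B(W,t+6)$ would lie within the block, which has too little mass. So every cluster is inside $B(W,t)$ or disjoint from $B(W,t+6)$. Put
$$C=B(W,t+2),\qquad Z=B(C,2),$$
and call $Z$ a *zone*. Note that $1\le x(C)\le1+\mu$.

The zones, and the clusters outside the zones, are called *islands*. They are pairwise at distance at least 3. The *rim* of an island is $Z\setminus C$ or $Q\setminus I$. It consists of an inner and an outer layer, and has mass at most $1/K$.

A zone can have mass slightly above 1, so we will have to break it in two. For $X\subseteq C$, let $M$ be the set of points of $C\setminus X$ within distance 2 of $X\cup(Z\setminus C)$. We call $X$ a *cut* for the batch $(w,h)$, with *seam* $M$, if
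$$w(C\setminus X)\le h\le w(C),\qquad w(X)\le0.6h,\qquad w(M)\le h/1000. \tag{1}$$

**Lemma 2.** *If the heavy points of a tight core have mass at least $\mu$, then we can find a cut for $(w_0,g)$.*

*Proof.* If a cluster $Q\subseteq C$ has mass at least $1/2$, take $X=C\setminus Q$. Otherwise add interiors of clusters in $C$ to $X$ until $x(X)\ge\mu$. In both cases $x(C\setminus X)\le1$ and $x(X)\le1/2+\mu$.

The seam is covered by layers $t+1,t+2$ and by the sets $Q\setminus I$ of the clusters in $C$. There are fewer than $2K$ such clusters, so $x(M)\le3/K$. ∎

### 3.2 Splitting a batch

Let $\mathcal A_1,\mathcal A_2$ be laminar families and let $y\in\mathbb Q_{\ge0}^V$. An integer vector $z$ is a *rounding* of $y$ if
$$\lfloor y(A)\rfloor\le z(A)\le\lceil y(A)\rceil$$
whenever $A$ is a singleton or belongs to $\mathcal A_1\cup\mathcal A_2$. We use two known facts.

**Flow rounding.** A rounding always exists, since the incidence matrix of two laminar families is totally unimodular [22, Chapter 41]. It can be found with one maximum flow.

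**Local lemma** [18]. Consider events determined by independent random variables. Suppose that each has probability at most $p$ and shares variables with at most $\Delta\ge2$ events, itself included. If $ep\Delta\le1$, then resampling finds an outcome that avoids all the events. The expected number of resamplings is at most the number of events.

We call the members of $\mathcal A_1\cup\mathcal A_2$ *locked*. We also want approximate control over two further families $\mathcal F_1,\mathcal F_2$, whose members we call *tracked*. For some $q\ge s_0$ and for $i=1,2$, assume:

> (∗) Every set in $\mathcal F_i$ has at most $q$ points and is disjoint from all sets in $\mathcal A_i$. Every point lies in at most $q$ sets of $\mathcal F_i$.

**Lemma 3.** *Under (∗), we can find in expected polynomial time a rounding $z$ of $y$ with $|z(F)-y(F)|\le q^{2/3}/2$ for every tracked set $F$.*

*Proof.* Let $p=\lceil\log_2n\rceil$, and let $z_p$ be a flow rounding of $2^py$. Then $|2^{-p}z_p(F)-y(F)|\le1$ for every set $F$. We now halve $p$ times.

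Given $z_j$, let $O$ be the set of points where $z_j$ is odd. For $i=1,2$, build a matching $N_i$ on $O$ as follows. Visit the sets of $\mathcal A_i$ from smallest to largest. In each set, pair unmatched points of $O$ until at most one remains. Every $A\in\mathcal A_i$ then has at most one point of $O$ that is not matched within $A$.

The components of $N_1\cup N_2$ are paths and even cycles. Give each component one of its two alternating $\pm1$ signings, independently and uniformly. Call the result $\chi$, with $\chi=0$ outside $O$, and put $z_{j-1}=(z_j+\chi)/2$.

This vector is integral. Since $|\chi(A)|\le1$ for locked sets and singletons, it is a rounding of $z_j/2$. By induction,
$$2^j\lfloor y(A)\rfloor\le z_j(A)\le2^j\lceil y(A)\rceil$$
for all $j$. Thus $z=z_0$ is a rounding of $y$.

By (∗), a point of a tracked set is unmatched in $N_1$ or in $N_2$. So every component contains at most two such points. Therefore $\chi(F)=\sum_a c_a\xi_a$, where the $\xi_a$ are independent signs and $\sum_a c_a^2\le2q$. For $\lambda=q^{2/3}/4$, Hoeffding's inequality gives
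$$\Pr\big[|\chi(F)|>\lambda\big]\le2\exp(-q^{1/3}/64).$$
This event shares a component with at most $q\cdot2\cdot2q=4q^2$ events. As $q\ge s_0$, the local lemma finds signs with $|\chi(F)|\le\lambda$ for all tracked sets.

The step from $z_j$ to $z_{j-1}$ contributes at most $2^{-j}\lambda$ to the final error. The total error is at most $\lambda+1\le q^{2/3}/2$. ∎

The next lemma is the basic step of the algorithm. We split into three parts so that no part has more than half of the share, even when $h$ is odd.

**Lemma 4.** *Under (∗), a batch $(w,h)$ with $h\ge5$ can be written as a sum of three batches. Each of them, say $(w',h')$, has $h/5\le h'\le h/2$. For every locked set or singleton $A$, and every tracked set $F$:*

- *(S1) for integers $c$, if $w(A)\le ch$ then $w'(A)\le ch'$, and likewise for $\ge$;*
- *(S2) $w'(A)\le\lceil w(A)/2\rceil$;*
- *(S3) $|w'(A)-w(A)h'/h|\le1$;*
- *(S4) $|w'(F)-w(F)h'/h|\le q^{2/3}$.*

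*Proof.* Take the shares $a,b,b$, where $b=\lceil h/4\rceil$ and $a=h-2b$. They lie in $[h/5,h/2]$. Use Lemma 3 to round $(a/h)w$ to $w_1$, and then to round $(w-w_1)/2$ to $w_2$. Put $w_3=w-w_1-w_2$.

Then $w-w_1$ is a rounding of $(2b/h)w$, and $w_3$ is a rounding of $(w-w_1)/2$. In particular, all three vectors are nonnegative. Rounding preserves integer bounds, which gives (S1) and (S2). Adding the errors of the two steps gives (S3) and (S4). ∎

Shares at least halve in each split. Summing (S3) therefore gives the following. If a set has density at most $\theta$ and stays locked from then on, every later batch satisfies
$$w(A)\le\theta h+2. \tag{2}$$

### 3.3 Random decomposition of the space

We apply Lemma 4 recursively. Requirement $i$ supplies $\mathcal A_i$ and $\mathcal F_i$, and may change them between splits. A quota requirement always locks $\mathcal L$ and tracks nothing.

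We now describe what a graph requirement supplies along one branch of the recursion. There are four stages. Their timing depends only on the shares, so two graph requirements can be served together.

Call a batch *resolved* if, in the subgraph of $G$ induced by the present points:

- every component has weight at most $h$, and
- every set $B(W,R)$ contains a union of components of total weight at least $h$.

**Stage 1: lowering the degrees.** This stage lasts while $h>Ks_0$. We lock all rims and all clusters that are islands.

Every core is either *open* or *closed*. An open core $C$ has a locked subset $E$. For a loose core, $E$ is the union of its clusters. For a tight core, $E$ consists of its heavy points and layers $t+1,t+2$.

To *close* a core, we drop the lock on $E$ and lock $C$. For a tight core, we also find a cut and lock $X$, $C\setminus X$ and $M$. The cores covered by Lemma 2 are closed at the start, and all others start open. The locked sets always form a laminar family.

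Let $U$ be the set of present points that lie in no set locked by this requirement. None of them is heavy. For $v\in U$, let $F_v=B(v,20)\cap U$. At every batch of this stage, including the batch at which it ends, put $s=\max(h/K,s_0)$ and do the following.

1. Close every open tight core with $w(C)\le(1+2s^{-1/4})h$.
2. If $h>Ks_0$, split with $q=4s$. Track the sets $F_v$ for $v\in U$. For each open core, also divide $C\cap U$ into at most $2K$ pieces of weight at most $4s$, and track the pieces.

**Lemma 5.** *These steps can always be carried out. Throughout Stage 1,*
$$w(F_v)\le2h/K\quad\text{for all }v\in U, \tag{3}$$
*and every open core satisfies*
$$w(C)\ge h,\qquad |w(C)/h-x(C)|\le\mu. \tag{4}$$
*When the stage ends, every tight core is closed.*

*Proof.* We use induction along the branch. Both bounds hold initially, and closing a core only shrinks $U$. Note that $h\ge K$ throughout.

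*The split is allowed.* When we split, $h=Ks$. By (3), every point of $U$ has weight at most $2s$. So we can divide $C\cap U$ greedily into pieces of weight at most $4s$, all but one of weight at least $2s$. Since $w(C)\le3h$ by (4), there are at most $2K$ pieces. Also, $u\in F_v$ exactly when $v\in F_u$, so every point lies in at most $2s+1$ tracked sets. Hence (∗) holds.

*The bounds persist.* The error in (S4) is at most $3s^{2/3}$, and the new share is at least $Ks/5$. One split therefore changes the density of $F_v$ by at most $15s^{-1/3}/K$. It changes the density of an open core by at most
$$\frac{1+2K\cdot3s^{2/3}}{Ks/5}\le35s^{-1/3}.$$
Over successive splits, $s$ exceeds $s_0$ and at least halves. So the values $s^{-1/3}$ sum to at most $5s_0^{-1/3}$. As $175s_0^{-1/3}<\mu$, we obtain (3) and the second part of (4).

For a loose core, $w(C)\ge h$ now follows from $x(C)>1+\mu$. A tight core that is open during a split has density above $1+2s^{-1/4}$ before it. Since $35s^{-1/3}\le2s^{-1/4}$, its density stays at least 1.

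At the end of the stage $s=s_0$, and every open tight core has density at most $1+2\mu$. Step 1 closes it.

*The cuts exist.* Suppose step 1 closes $C$. Its excess $\eta=w(C)-h$ lies in $[0,2s^{-1/4}h]$. Lemma 2 did not apply to $C$, so $x(E)\le\mu+1/K$. By (2), $w(E)\le2\mu h$.

Start with $P=C\cap U$ and $X=\emptyset$. While $w(X)<\eta$, pick any $v\in P$. By (3), the eleven numbers $w(B(v,2i)\cap P)$, for $i=0,\dots,10$, lie in $[1,2s]$. So some $i\le9$ satisfies
$$w(B(v,2i+2)\cap P)\le(2s)^{1/10}\,w(B(v,2i)\cap P).$$
Add $B(v,2i)\cap P$ to $X$, and remove $B(v,2i+2)$ from $P$.

Counting the latest step separately, the total weight removed is always at most
$$(2s)^{1/10}\eta+2h/K\le3s_0^{-3/20}h+2h/K\le10^{-4}h .$$
Initially $w(P)\ge(1-2\mu)h$, so $P$ never runs out. The loop ends with $w(C\setminus X)\le h$. Every present point of $X\cup M$ has been removed from $P$ or lies in $E$. Hence $w(X\cup M)\le h/1000$, which proves (1). ∎

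We now close the loose cores as well. From here on every core is locked, so (S1) maintains $w(C)\ge h$.

**Stage 2: isolating the islands.** We split 108 times, with the same locks and no tracked sets.

At the start of this stage, (2) and (3) show that every rim, and every point outside the islands, has weight at most $2s_0<2^{108}$. By (S2), each of them has weight at most 1 at the end.

If the outer layer of a rim has a present point, we *release* that point by removing it from its island. The inner layer then has no present point. In all other cases the outer layer has no present point. Either way, *no edge joins a present point of an island to a present point outside it.*

Let $G'$ be the graph induced by the present points outside the islands, including the released ones. All its points have weight 1.

Its maximum degree is at most $2s_0$. To see this, consider the sets $F_v$ at the end of Stage 1, each of which has at most $2s_0$ points. The neighbors of an unreleased point $v$ lie in $F_v\setminus\{v\}$, apart from at most one released point, because islands are at distance at least 3. The neighbors of a released point are unreleased and within distance 2 of each other, so they lie in a single set $F_u$.

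**Stage 3: removing the remaining edges.** Unlock the rims. The clusters that are islands stay locked, now without their released points. So do the cores and the sets belonging to the cuts.

Greedily partition the edges of $G'$ into $4s_0$ matchings, and split once for each matching. Before the split, enlarge every loose core by the partners of its points in this matching. Then lock the edges of the matching, as two-point sets, for this split only.

A loose core stays within $B(W,R/2+D+4s_0)\subseteq B(W,R)$. So the cores remain disjoint, and the locked sets remain laminar. By (S2), every edge of the matching has at most one present endpoint after its split. At the end of the stage, every present point of $G'$ is isolated.

**Stage 4: breaking the zones.** We keep the locks on the clusters, cores and cuts, and split until $h\le100$.

Stages 2 and 3 leave a share of at least $K/5^{108+4s_0}>100$. So all their splits were possible, and Stage 4 makes at least one split.

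**Proposition 2.** *Every batch at the end of Stage 4 is resolved.*

*Proof.* A component outside the islands is a single point of weight 1. A cluster that is an island has weight at most $h$, by Lemma 1 and (S1).

Consider a zone. Before the last split, the share was in $(100,500]$. At that time, (1) and (2) give $w(M)\le2.5$, and so $w(M)\le2$. By (S2), we now have $w(M)\le1$, and also $h>20$.

The seam has two layers, at distance 1 and 2 from the union of $X$ and the rim. One of them has no present point. So each component of the zone lies either in $C\setminus X$, or in the union of $X$, $M$ and the rim. In the first case its weight is at most $h$, by (1) and (S1). In the second case (2) bounds its weight by $(0.6h+2)+1+1\le h$.

Finally, every core has weight at least $h$. The present points of a loose core form a union of components, and so do those of a zone. These sets lie in the corresponding $B(W,R)$. ∎

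### 3.4 Assigning points to classes

A resolved batch can be finished by maximum flow alone.

**Proposition 3.** *Suppose that a batch $(w,h)$ has $w(v)\le h$ for all $v$ and is resolved for each graph requirement. Suppose also that $\lfloor x(A)\rfloor h\le w(A)\le\lceil x(A)\rceil h$ for every set $A$ of each quota requirement. Then we can write $w$ as a sum of $h$ indicator vectors of sets that meet both requirements.*

*Proof.* For a graph requirement, lock the components and, for each target, its union of components. This is a laminar family. For a quota requirement, lock $\mathcal L$.

Let $z$ be a flow rounding of $w/h$. Then $w-z$ is a rounding of $(h-1)w/h$. So both $(z,1)$ and $(w-z,h-1)$ satisfy (S1). Repeat on the second batch.

By (S1), each resulting vector is the indicator of a set that obeys the quotas. The set has at most one point in each component, so it is independent. It has at least one point in each locked union, so it intersects every $B(W,R)$. ∎

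### 3.5 Putting everything together

> **Algorithm 1.** *Input:* $w_0$, $g$ and two requirements.
>
> 1. If $g<K$, go to line 4 with the single batch $(w_0,g)$.
> 2. For each graph requirement, compute the islands and cores (Section 3.1).
> 3. Split $(w_0,g)$ recursively through Stages 1–4 (Section 3.3).
> 4. Divide each final batch into classes (Section 3.4).

*Proof of Proposition 1.* If $g<K$, every ball of radius $R$ has fewer than $R$ points, so it is a whole component. The first batch is then already resolved. Otherwise Proposition 2 applies.

The other assumptions of Proposition 3 hold initially and are preserved by (S1). A branch of the recursion has at most $\log_2g$ splits, and each takes expected time $\mathrm{poly}(n,\log g)$. To obtain one class, we follow one branch. ∎

*Proof of Theorem 2.* Apply Proposition 1 to $G_1$ and $G_2$, with $w_0\equiv1$ and no targets. ∎

It remains to turn a metric into a graph requirement. Write $B_d(v,t)$ for a closed ball in the metric $d$. With weights, $r_j(v)$ is the least $t$ such that $w_0(B_d(v,t))\ge j$. The triangle inequality gives $|r_j(u)-r_j(v)|\le d(u,v)$.

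**Proposition 4.** *If $w_0(V)>g$, we can construct in polynomial time a graph requirement such that every set meeting it satisfies (b) and (c) of Theorem 1.*

*Proof.* Write $r=r_g$ and $r^+=r_{g+1}$. Join distinct points $u,v$ when
$$d(u,v)<\delta\max(r^+(u),r^+(v)).$$
Every independent set then satisfies (b).

Every edge at $u$ is shorter than $2\delta r^+(u)$. By induction on $j\le R$, a point $u$ that is $j$ edges from $v$ has $d(u,v)\le4j\delta r^+(v)$, and hence $r^+(u)\le2r^+(v)$. Thus
$$B(v,R)\subseteq B_d\big(v,\epsilon r^+(v)/25\big). \tag{5}$$
If $r^+(v)>0$, this set has weight at most $g$. If $r^+(v)=0$, then $v$ is isolated, and $w_0(v)\le g$. So $x(B(v,R))\le1$.

Put $\gamma=\epsilon/8$ and scan the points in increasing order of $r$. Keep $z$ if $d(z,z')>(1+\gamma)(r(z)+r(z'))$ for every point $z'$ kept so far. The targets are the balls $W_z=B_d(z,r(z))$ of the kept points, and each has mass at least 1. We claim that
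$$B(W_z,R)\subseteq B_d\big(z,(1+\gamma)r(z)\big). \tag{6}$$

If $r^+(z)\le2r(z)$, then $r^+\le3r(z)$ on $W_z$, and (6) follows from (5).

Otherwise $W_z$ has weight exactly $g$, and every other point is at least $r^+(z)$ from $z$. An edge leaving $W_z$ would be longer than $r^+(z)/2$. But edges at points of $W_z$ are shorter than $3\delta r^+(z)$. So $B(W_z,R)=W_z$, which proves (6).

The balls on the right of (6) are pairwise disjoint, so we have a valid requirement. Every point $v$ has a kept point $z$ with $r(z)\le r(v)$ and $d(v,z)\le2(1+\gamma)r(v)$. A set that intersects $B(W_z,R)$ is therefore within $3(1+\gamma)r(v)\le(3+\epsilon)r(v)$ of $v$. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $w_0\equiv1$. One requirement comes from Proposition 4. The other is $\mathcal L$, or comes from Proposition 4 for the second metric. ∎

*Proof of Corollary 2.* We may assume $k\ge2$. Following [1], consider the vectors $x\in[0,1]^V$ with
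$$x(V)=k,\qquad \ell_i\le x(V_i)\le u_i\ \text{ for all }i,\qquad x(\{u:d(u,v)<\tau/2\})\le1\ \text{ for all }v.$$
Let $\tau$ be the largest pairwise distance for which this program is feasible. An optimal set shows that $\tau\ge\mathrm{OPT}$.

Compute a vertex solution $x$ and a common denominator $g$, which has polynomially many bits. Restrict to the support of $x$ and put $w_0=gx$. Then $r_{g+1}\ge\tau/2$ everywhere.

Use Propositions 1 and 4, with $\epsilon=1$ and $\mathcal L=\{V_1,\dots,V_m,V\}$, to compute one class. It is feasible, and its diversity is at least $\tau/(200R)$. ∎

**Limits of the result.** Two natural extensions are false, whatever the constants.

First, Theorem 2 fails for three graphs. The complete graph on four vertices is the union of three perfect matchings, and it is not 2-colorable.

Second, the quotas cannot be replaced by an arbitrary matroid. Let the points be the six edges of that complete graph, and let $g=2$. Put disjoint edges at a tiny distance and all other pairs at distance 1, so that $r_3\equiv1$. The edges can be partitioned into two spanning trees. However, both trees must be paths, and each path contains two disjoint edges.

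In this example the four stars are spanning trees of diversity 1, and they cover every point equally often. So a fractional partition into diverse feasible sets does not imply an actual one.

## 4 Conclusions

We showed that every finite metric space with disjoint groups can be divided into classes that are proportional for every group, diverse up to a constant factor, and spread over the whole space. The main step replaces the deletion of boundary points by a split that leaves one boundary layer empty in every part.

Our constant is enormous, and we have not determined the best ratio for FMMP or FMMD. The most immediate open question is the smallest radius for which Theorem 2 holds. The construction of Szabó and Tardos [23] shows that radius 1 is not enough.
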